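\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\sm}{\setminus}
\newcommand{\ind}{\hspace*{1.5em}}
\newenvironment{protocol}[1]
  {\par\bigskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
  {\par\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Prediction with local experts' advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Specialist experts give advice only at some steps,
  and the standard guarantee against each of $N$ specialists
  is a regret of $\ln N$.
  We find exactly what can be guaranteed
  when the learner knows a graph showing which specialists may be awake together.
  The loss functions are proper and mixable,
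  and they may depend on the expert and on time.
  A family of regret bounds $r_n$ is achievable
  if and only if the numbers $\e^{-r_n}$ satisfy Shearer's condition,
  the optimal form of the Lov\'asz local lemma.
  In particular, on every graph of maximum degree $D$, finite or infinite,
  the best uniform bound is $(1+o(1))\ln D$.
  On finite graphs a regret of $O(\ln D)$
  is attained by a deterministic polynomial-time algorithm.
  If the graph is not known in advance, the best bound is exactly $D\ln2$.
\end{abstract}

\section{Introduction}

In prediction with expert advice
a learner predicts a sequence of outcomes, one at a time,
after hearing the predictions of some experts.
Nothing is assumed about the origin of the outcomes.
The learner is judged by his regret to each expert,
that is, by the excess of his loss over that expert's loss.

An expert is often competent only in certain situations
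and sleeps in all others.
Regret to such a specialist is counted over the steps at which he is awake
\cite{fssw,bm}.
Chernov and Vovk \cite{cv} proved that the regret to each of $N$ specialists
can be kept within $\ln N$, in suitable units,
even if every specialist insists on his own mixable proper loss function.
Specialists are now the usual tool for obtaining guarantees
on every time interval \cite{akcv}
or on every group in a population \cite{bl}.

In these applications $N$ may be huge or infinite,
while each specialist meets only a few others.
A rule about the weather in one district
is never awake together with a rule about a distant one,
and yet it pays for the other's existence.
This is not an artefact of the analysis.
The standard algorithm suffers regret $\ln N$
even when each specialist meets at most two others,
because weight can be handed along a chain until one specialist holds all of it.

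This paper determines the true price of competing with specialists.
Suppose that the learner is given a graph
joining the pairs of experts who may be awake together.
For every graph we describe exactly the set of achievable regret bounds
(Theorem~\ref{thm:main}).
The description is the condition found by Shearer \cite{shearer}
for the Lov\'asz local lemma \cite{el}.
The theorem of \cite{cv} is the case of a complete graph,
where the local lemma becomes the union bound.
In general the number of experts is replaced by the maximum degree.
We also give a polynomial-time algorithm
that is optimal to within a constant factor (Theorem~\ref{thm:fast}),
and we solve the problem for a graph that is revealed only during the play
(Theorem~\ref{thm:unknown}).
The algorithms only change the weights given to the awake experts.
For this reason they also remove the number of specialists
from the known bounds for non-mixable losses \cite{bm,bl,gse}
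and for bandit feedback \cite{nm}.

The closest earlier result known to us
is that of Adamskiy et al.\ \cite{akcv},
who characterize the achievable regrets on time intervals
and show that Fixed Share attains them.
For general specialists, the bounds known to us,
including those for a growing pool \cite{mm},
rest on summing prior weights over all experts.
The other theme of \cite{cv}, the use of many loss functions at once,
has recently been taken up in \cite{llr}.
We borrow several ideas from the literature on the local lemma
and credit them where they are used.

The main results are stated for binary outcomes.
Section~\ref{sec:weights} shows that the upper bounds
need much less than this.

\section{Prediction with arbitrary specialists' advice}
\label{sec:known}

This section contains the protocol and the results of \cite{cv} that we need.

A \emph{loss function} is a function
$\lambda:[0,1]\times\{0,1\}\to[0,\infty]$
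that is continuous in its first argument.
Some prediction is required to have finite loss for both outcomes,
and no prediction may have infinite loss for both.
The function $\lambda$ is \emph{proper} if, for each $\pi\in[0,1]$,
the expression $\pi\lambda(\gamma,1)+(1-\pi)\lambda(\gamma,0)$
is minimized at $\gamma=\pi$.
It is \emph{$\eta$-mixable} if the set of all $(x,y)\in(0,1]^2$ such that
$x\le\e^{-\eta\lambda(\gamma,0)}$ and $y\le\e^{-\eta\lambda(\gamma,1)}$
for some $\gamma$ is convex.
The log loss, $\lambda(\gamma,1)=-\ln\gamma$ and $\lambda(\gamma,0)=-\ln(1-\gamma)$,
is proper and $1$-mixable.
The square loss $(\omega-\gamma)^2$ is proper and $2$-mixable.

Let $V$ be a finite or countable set of experts.

\begin{protocol}{Prediction with specialist evaluators' advice}
$R_0^n:=0$, $n\in V$.\\
FOR $t=1,2,\dots$:\\
\ind A finite set $A_t\subseteq V$ of awake experts is announced.\\
\ind Each $n\in A_t$ announces $\gamma_t^n\in[0,1]$, $\eta_t^n>0$,
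  and a proper $\eta_t^n$-mixable $\lambda_t^n$.\\
\ind Learner announces $\pi_t\in[0,1]$.\\
\ind Reality announces $\omega_t\in\{0,1\}$.\\
\ind $R_t^n:=R_{t-1}^n+\eta_t^n
  \bigl(\lambda_t^n(\pi_t,\omega_t)-\lambda_t^n(\gamma_t^n,\omega_t)\bigr)$
  for $n\in A_t$.\\
\ind $R_t^n:=R_{t-1}^n$ for $n\notin A_t$.\\
END FOR
\end{protocol}

\noindent
We call $R_t^n$ the \emph{regret} to Expert $n$.
If he always uses the same $\lambda$ and $\eta$,
it is $\eta$ times the difference of the cumulative losses.
An expert who suffers an infinite loss is \emph{eliminated}.
The regret to him is $-\infty$ from that step on,
and he is treated as asleep at all later steps.

\begin{theorem}[\cite{cv}]\label{thm:cv}
  If $|V|=N$, Learner can guarantee $R_t^n\le\ln N$ for all $n$ and $t$.
\end{theorem}

We will use only a single step of the defensive forecasting algorithm
behind this theorem.
Omitting the index $t$, define the \emph{multiplier} of an awake expert by
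\[
  m_n(\pi,\omega)
  :=
  \exp\bigl(\eta^n(\lambda^n(\pi,\omega)-\lambda^n(\gamma^n,\omega))\bigr),
\]
with $m_n(\pi,\omega):=0$ when $\lambda^n(\gamma^n,\omega)=\infty$.

\begin{lemma}[\cite{cv}]\label{lem:step}
  For any positive weights $u_n$, $n\in A$, there is $\pi\in[0,1]$ such that
  $\sum_{n\in A}u_nm_n(\pi,\omega)\le\sum_{n\in A}u_n$ for both $\omega$.
\end{lemma}
\begin{proof}
  Lemma~3 of \cite{cv} states that
  $\pi m_n(\pi,1)+(1-\pi)m_n(\pi,0)\le1$; we need this for $\pi\in(0,1)$.
  Let $C_\omega$ be the set of $\pi$
  satisfying the required inequality for the outcome $\omega$.
  The sets $C_0$ and $C_1$ are closed and cover $(0,1)$, and so they cover $[0,1]$.
  Since $m_n(\pi,0)\le1/(1-\pi)$, continuity gives $0\in C_0$.
  In the same way $1\in C_1$.
  As $[0,1]$ is connected, the two sets meet.
\end{proof}

\section{Independence polynomials}
\label{sec:Z}

Let $G$ be a graph with the vertex set $V$.
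We write $n\sim k$ for adjacent vertices,
$\Gamma(X)$ for the set $X$ together with all neighbours of its elements,
and $\Gamma(n)$ for $\Gamma(\{n\})$.
For $w\in[0,\infty)^V$ and finite $I$ put $w_I:=\prod_{n\in I}w_n$.
The \emph{independence polynomial} of a finite set $U\subseteq V$ is
\[
  Z_U(w):=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}w_I,
\]
so that $Z_\emptyset=1$.
An independent set contains at most one vertex of a clique $A$.
Therefore
\begin{equation}\label{eq:clique}
  Z_U=Z_{U\sm A}-\sum_{n\in A\cap U}w_nZ_{U\sm\Gamma(n)},
\end{equation}
and none of the polynomials on the right involves the variables $w_n$, $n\in A$.
Thus $Z_U$ is an affine function of these variables.

\emph{Shearer's region} is
\[
  \KKK:=\{w\in[0,\infty)^V\mid Z_U(w)\ge0\text{ for all finite }U\subseteq V\}.
\]
The set $\KKK^\circ$ is defined in the same way with $Z_U(w)>0$.
Taking $U=\{n\}$ we see that $\KKK\subseteq[0,1]^V$.
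The following facts are standard \cite{el,shearer,ss};
their proofs are short enough to be included.

\begin{lemma}\label{lem:Z}
  For finite sets of vertices:
  \begin{enumerate}
  \item[(a)]
    If $w\in\KKK$ and $U\subseteq U'$, then $Z_U\ge Z_{U'}$.
  \item[(b)]
    If $w\in\KKK$ and $0\le\theta<1$, then $\theta w\in\KKK^\circ$.
  \item[(c)]
    If $w\in\KKK^\circ$ and $S\subseteq S'$,
    then $Z_{S\sm U}/Z_S\le Z_{S'\sm U}/Z_{S'}$ for every $U$.
  \item[(d)]
    If $x\in[0,1)^V$ and $0\le w_n\le x_n\prod_{k\sim n}(1-x_k)$ for all $n$,
    then $w\in\KKK^\circ$ and $Z_U\ge(1-x_n)Z_{U\sm\{n\}}$ for all $n\in U$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $n\in U$, identity (\ref{eq:clique}) gives
  \begin{equation}\label{eq:vertex}
    Z_U=Z_{U\sm\{n\}}-w_nZ_{U\sm\Gamma(n)},
  \end{equation}
  and (a) follows.
  Let $\Theta$ contain each element of $U$ independently with probability $\theta$.
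  Then $Z_U(\theta w)=\mathbb{E}Z_\Theta(w)\ge\mathbb{P}(\Theta=\emptyset)>0$,
  which is (b).

  We prove (c) by induction on $|S'|$.
  Removing the elements of $U$ one by one, we may assume $U=\{n\}$.
  If $n\notin S$, use (a).
  If $n\in S$, then
  $1-Z_S/Z_{S\sm\{n\}}=w_nZ_{S\sm\Gamma(n)}/Z_{S\sm\{n\}}$.
  By the inductive assumption for $S'\sm\{n\}$,
  this does not decrease when $S$ is replaced by $S'$.

  For (d), induction on $|U|$ gives
  $Z_{U\sm\{n\}}\ge Z_{U\sm\Gamma(n)}\prod_{k\sim n}(1-x_k)$,
  and we substitute this into (\ref{eq:vertex}).
\end{proof}

\section{Prediction with local experts' advice}
\label{sec:main}

The game of \emph{prediction with local experts' advice} on a graph $G$
is the game of Section~\ref{sec:known} with one more rule:
every $A_t$ is a clique of $G$.
Learner knows $G$.
He does not know which cliques will be used, in what order, or how often.
A family $(r_n)_{n\in V}$ of non-negative numbers is \emph{achievable}
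if Learner has a strategy guaranteeing $R_t^n\le r_n$ for all $n$ and $t$.

Our main result describes the achievable families completely.

\begin{theorem}\label{thm:main}
  For every graph $G$, a family $(r_n)$ is achievable if and only if
  $(\e^{-r_n})\in\KKK$, that is, if and only if
  \[
    \sum_{I\subseteq U\text{ \rm independent}}
    (-1)^{|I|}\exp\Bigl(-\sum_{n\in I}r_n\Bigr)\ge0
    \quad\text{for all finite }U\subseteq V.
  \]
  The condition remains necessary if all experts use the log loss with $\eta=1$
  and only two of them are awake at a time.
\end{theorem}

\noindent
The proof is in Section~\ref{sec:proof}.
For a complete graph the condition is Kraft's inequality $\sum_n\e^{-r_n}\le1$,
and we recover Theorem~\ref{thm:cv}.
The next corollary is easier to apply.

\begin{corollary}\label{cor:degree}
  Suppose that, for each $n$, all neighbours of $n$ have degree at most $D_n$,
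  where $D_n\ge1$.
  Then Learner can guarantee
  \[
    R_t^n\le1+\ln(D_n+1)\qquad\text{for all $n$ and $t$}.
  \]
  If $G$ has a vertex of degree $D\ge3$,
  no bound common to all experts can be less than $\ln D-\ln\ln D$.
\end{corollary}
\begin{proof}
  Apply Lemma~\ref{lem:Z}(d) with $x_n:=1/(D_n+1)$.
  If $n$ has degree $q$, then $D_k\ge q$ for $k\sim n$, and so
  $\prod_{k\sim n}(1-x_k)\ge(1-1/(q+1))^q\ge1/\e$.

  For the second claim, the experts may confine themselves
  to the edges of a star with $D$ leaves.
  With all variables equal to $w\le1$,
  the independence polynomial of this star is $(1-w)^D-w$.
  It is negative for $w>(\ln D)/D$.
\end{proof}

The optimal strategy evaluates independence polynomials,
which is hard in general.
At the cost of a constant factor this can be avoided.

\begin{theorem}\label{thm:fast}
  Let $G$ have $N$ vertices and maximum degree $D\ge1$.
  Learner can guarantee $R_t^n\le150\ln(D+1)$ for all $n$ and $t$
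  by applying Lemma~\ref{lem:step} at step $t$
  with weights that are computed deterministically from the current regrets
  in time $(Nt)^{O(1)}$.
\end{theorem}

\noindent
The exponent is an absolute constant, independent of $D$.
We have not tried to optimize it or the factor $150$.
The proof is in Section~\ref{sec:fast}.

\subsection*{Two simple examples}

Let $G$ be a path with $N$ vertices, and let all experts use the log loss.
The algorithm of \cite{fssw,cv} starts from prior weights $p_n$
and gives Expert $n$ the weight $p_n\e^{R_t^n}$.
If two awake experts predict $0$ and $1$,
the one who is right takes the other's weight.
Working inwards from both ends of the path,
Reality can give all the weight to the expert with the least $p_n$.
The regret to him is then at least $\ln N$.

Theorem~\ref{thm:main} gives $\ln4$, even for an infinite path.
Indeed, when all variables equal $w$,
the polynomials of paths satisfy $z_k=z_{k-1}-wz_{k-2}$.
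For $w=1/4$ we get $z_k=(k+2)/2^{k+1}>0$,
and every $Z_U$ is a product of such numbers.
For $w>1/4$ the characteristic roots are not real, and so some $z_k$ is negative.
Hence $\ln4$ is the best uniform bound for the infinite path.

Next suppose that the timetable $A_1,A_2,\ldots$ is known in advance,
that at most $a$ experts are awake at a time,
and that each is awake at most $\tau$ times.
All degrees are less than $a\tau$.
So the regret can be kept within $1+\ln(a\tau)$ for ever,
however many experts pass through the game.

\subsection*{The square loss}

The lower bound is not peculiar to the log loss.
Let $c$ be a uniform bound on the difference of the cumulative square losses
that Learner can guarantee on a graph of maximum degree $D$.
Corollary~\ref{cor:degree} allows $c=(1+\ln(D+1))/2$.
Let us check that always $c\ge(1/2-o(1))\ln D$ as $D\to\infty$.

Consider $T$ steps with two ordinary experts, called the centre and the leaf.
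Learner can finish at most $c$ behind the leaf and at most $c/D$ behind the centre.
Otherwise, since games of finite length are determined,
his opponents could force the contrary.
They would then violate the bound $c$
by doing so on each edge of a star with $D$ leaves in turn.

Now combine $N:=\lfloor D/(c+1)\rfloor$ ordinary experts one by one,
each time using the combination built so far as the centre
and the next expert as the leaf.
The result finishes at most $c+Nc/D\le c+1$ behind every expert, whatever $T$ is.
It is proved in \cite{hkw} that for large $T$
no strategy can guarantee less than $(1/2-o(1))\ln N$ as $N\to\infty$.
This gives our claim if $c\le\ln D$, and otherwise there is nothing to prove.

\section{Prediction with other losses and other feedback}
\label{sec:weights}

The upper bounds of the previous section will be proved for a more abstract game.
In it each expert has a \emph{capital} $w_n$, which is positive at the start.

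\begin{protocol}{Weighting game on a graph $G$}
FOR $t=1,2,\dots$:\\
\ind Opponent announces a finite clique $A$ of experts with positive capital.\\
\ind Learner announces weights $u_n>0$, $n\in A$.\\
\ind Opponent announces $m_n\ge0$, $n\in A$,
  with $\sum_{n\in A}u_nm_n\le\sum_{n\in A}u_n$.\\
\ind $w_n:=w_nm_n$ for $n\in A$.\\
END FOR
\end{protocol}

\noindent
Learner \emph{wins} if no capital ever exceeds $1$.

\begin{proposition}\label{prop:weights}
  (a) Learner wins the weighting game if the vector of initial capitals is in $\KKK$.

  (b) Let $G$ be as in Theorem~\ref{thm:fast},
  and let all initial capitals be $(D+1)^{-150}$.
  Then Learner wins with weights computed from the current capitals
  in time $(Nt)^{O(1)}$.
\end{proposition}

By Lemma~\ref{lem:step}, Learner can turn any weights into a prediction
whose multipliers are a legal move for Opponent.
If the initial capitals are $\e^{-r_n}$,
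the capitals after step $t$ are $\exp(R_t^n-r_n)$.
Hence the proposition implies the part ``if'' of Theorem~\ref{thm:main}
and also Theorem~\ref{thm:fast}.

Any other way of producing legal multipliers will do as well.
For example, suppose that all experts share one $\eta$-mixable loss function,
not necessarily proper, on an arbitrary outcome space.
Then the required inequality is the defining property
of the substitution function of the Aggregating Algorithm.
We give two more cases.
In both, Proposition~\ref{prop:weights}(b)
provides an efficient version on finite graphs, with $r=150\ln(D+1)$.

\subsection*{Bounded losses}

Let the awake experts suffer losses $\ell_n\in[0,1]$,
and let Learner suffer their average $\ell:=\sum_{n\in A}p_n\ell_n$
under a probability vector $p$ chosen by him in advance.

\begin{corollary}\label{cor:bounded}
  Let all degrees be at most $D\ge1$, and put $r:=1+\ln(D+1)$.
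  Learner can guarantee that, for all $n$ and $\tau$,
  the sum of $\ell-\ell_n$ over the first $\tau$ steps at which $n$ is awake is
  $O\bigl(\sqrt{\tau(r+\ln\ln(\tau+3))}\bigr)$.
\end{corollary}
\begin{proof}
  We use the multipliers of \cite{gse}, mixed over learning rates as in \cite{ke}.
  Let the capital of Expert $n$ be
  \[
    \e^{-r}\sum_{i\ge1}\frac{1}{i(i+1)}\prod\bigl(1+2^{-i}(\ell-\ell_n)\bigr),
  \]
  where the product is over the steps at which he has been awake.
  His next multiplier is $1+\eta_n(\ell-\ell_n)$
  for some $\eta_n\in(0,1/2]$ known in advance.
  Taking $p_n$ proportional to $u_n\eta_n$ gives $\sum u_nm_n=\sum u_n$.
  So all capitals can be kept at most $1$.
  As $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
  the sum in question is at most $2^i(r+\ln(i(i+1)))+2^{-i}\tau$ for every $i$.
  It is also at most $\tau$.
  The least of these bounds has the stated order.
\end{proof}

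Suppose, for instance, that $N$ ordinary experts are to be matched
on each group in a population,
and that each group intersects at most $D$ others.
With one specialist for each pair of a group and an expert,
we get $r=1+\ln(N(D+1))$.
The number of groups, which enters the bounds of \cite{bm,bl}, has disappeared.

\subsection*{Bandit feedback}

Now let Learner draw one awake expert $k$ from $p$,
after the losses have been fixed, and observe only $\ell_k$.

\begin{corollary}
  Let $r$ be as in Corollary~\ref{cor:bounded}.
  Suppose that at most $a$ experts are awake at a time
  and that each is awake at most $\tau$ times.
  Learner can guarantee that, for each $n$ and up to any given step,
  the expected sum of $\ell-\ell_n$ over the steps at which $n$ is awake
  is at most $2\sqrt{(2a+1)\tau r}$.
\end{corollary}
\begin{proof}
  Fix $\eta>0$ and take $p_n$ proportional to $u_n$.
  Use the implicit exploration estimates \cite{neu}
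  $\hat\ell_k:=\ell_k/(p_k+2\eta)$ and $\hat\ell_n:=0$ for $n\ne k$.
  Put $\hat\ell:=\sum p_n\hat\ell_n\in[0,1]$.
  The multipliers $m_n:=1+\eta(\hat\ell-\hat\ell_n)\ge1/2$ are legal, and
  $\eta^{-1}\ln m_n\ge\hat\ell-\eta-\hat\ell_n-\eta\hat\ell_n^2$.
  Conditionally on the past and on the losses,
  \[
    \mathbb{E}\hat\ell\ge\ell-2\eta a,
    \qquad
    \mathbb{E}(\hat\ell_n+\eta\hat\ell_n^2)
    \le\ell_n\frac{p_n(p_n+3\eta)}{(p_n+2\eta)^2}\le\ell_n.
  \]
  The sum of $\ln m_n$ never exceeds $r$.
  Hence the expected sum of $\ell-\ell_n$ is at most $r/\eta+\eta(2a+1)\tau$,
  and we choose the best $\eta$.
\end{proof}

\section{Prediction with an unknown graph}
\label{sec:unknown}

In this section there is no restriction on the sets $A_t$.
Let $D_t^n$ be the number of other experts
who have been awake together with Expert $n$ during the first $t$ steps.
The regret can still be made independent of the total number of experts,
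but its dependence on the degree becomes exponentially worse.

\begin{theorem}\label{thm:unknown}
  Learner can guarantee $R_t^n\le D_t^n\ln2$ for all $n$ and $t$.
  If $|V|\ge2^D$, his opponents can force a regret of at least $D\ln2$
  while no expert meets more than $D$ others.
\end{theorem}

The upper bound adapts a method from distributed computing.
The invariant used below and the convexity property expressed by the next lemma
are due to Brandt, Maus, and Uitto \cite{bmu}
and Brandt, Grunau, and Rozho\v{n} \cite{bgr}.
We prove the lemma in the form we need.
For a positive vector $v$ indexed by a finite set $B$, put
\[
  g_n(v):=\prod_{k\in B\sm\{n\}}\frac{v_n}{v_n+v_k},\qquad n\in B.
\]

\begin{lemma}\label{lem:shares}
  (a) For each $z\in(0,\infty)^B$
  there is $v\in(0,\infty)^B$ such that $g(v)$ is proportional to $z$.

  (b) If $\emptyset\ne B\subseteq A$, $u\in(0,\infty)^A$, and $v\in(0,\infty)^B$, then
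  \[
    \sum_{n\in B}u_n\frac{g_n(v)}{g_n(u)}\ge\sum_{n\in A}u_n.
  \]
\end{lemma}
\begin{proof}
  (a) Maximize $\min_ng_n(v)/z_n$.
  The maximum is attained, since $g$ is scale-invariant
  and $g_n(v)\le v_n/\max_kv_k$.
  At the maximum all the ratios are equal:
  if the $k$th were not the least,
  a small decrease of $v_k$ would increase all the others.

  (b) We use induction on $|A|$.
  First let $B\ne A$, let $u'$ be the restriction of $u$ to $B$,
  and let $\sigma:=\sum_{k\in A\sm B}u_k$.
  Then $u_n/g_n(u)\ge(u_n+\sigma)/g_n(u')$ for $n\in B$.
  By the inductive assumption, $\sum_Bu_ng_n(v)/g_n(u')\ge\sum_Bu_n$.
  In particular, one of the ratios $g_n(v)/g_n(u')$ is at least $1$.
  These three facts give the claim.

  Now let $B=A$. Put $F_n:=u_ng_n(v)/g_n(u)$ and $F(v):=\sum_nF_n$.
  For $|A|\le2$ we have $F(v)=\sum_nu_n$, so let $|A|\ge3$.
  Take a convergent minimizing sequence for $F$ with $\max_nv_n=1$.
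  If its limit has zero coordinates,
  we drop the corresponding terms of $F$ and use the previous case.
  Otherwise the limit $v$ minimizes $F$.
  Differentiation in $\ln v_n$ gives
  \[
    \sum_{k\ne n}\frac{F_nv_k-F_kv_n}{v_n+v_k}=0.
  \]
  Applying this to an $n$ with the largest $F_n/v_n$,
  we see that all $F_n/v_n$ are equal.
  Put $h_n:=v_n/u_n$ and $\mu_{nk}:=(v_n+v_k)/(u_n+u_k)$,
  which is a mean of $h_n$ and $h_k$ with positive weights.
  Choose $n\ne n'$ with the largest $h_n$ and the smallest $h_{n'}$.
  Then
  \[
    \frac{F_n}{v_n}
    =\frac1{\mu_{nn'}}\prod_{k\ne n,n'}\frac{h_n}{\mu_{nk}}
    \ge\frac1{\mu_{nn'}}
    \ge\frac1{\mu_{nn'}}\prod_{k\ne n,n'}\frac{h_{n'}}{\mu_{n'k}}
    =\frac{F_{n'}}{v_{n'}}.
  \]
  Equality forces $h_n=h_k=h_{n'}$ for every third index $k$.
  So $v$ is proportional to $u$, and $F(v)=\sum_nu_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
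  For each pair of distinct experts Learner keeps shares $a_{nk},a_{kn}\ge0$
  with $a_{nk}+a_{kn}=1$.
  They equal $1/2$ until the two experts meet.
  The bound follows if he maintains
  \begin{equation}\label{eq:shares}
    \e^{R_t^n}\le\prod_{k\ne n}(2a_{nk})\qquad\text{for all }n.
  \end{equation}
  Let $A$ be the awake set, and put $z_n:=\prod_{k\in A\sm\{n\}}a_{nk}$.
  These numbers are positive by (\ref{eq:shares}).
  Learner finds $u$ with $g(u)=cz$ for some $c$.
  For every pair,
  \[
    u_n\ln a_{nk}+u_k\ln a_{kn}
    \le u_n\ln\frac{u_n}{u_n+u_k}+u_k\ln\frac{u_k}{u_n+u_k}.
  \]
  Summing over the pairs gives $\sum u_n\ln z_n\le\sum u_n\ln g_n(u)$, and so $c\ge1$.

  Learner predicts by Lemma~\ref{lem:step} with the weights $u$.
  Let $m_n$ be the resulting multipliers and $B:=\{n\in A\mid m_n>0\}$.
  If $B$ is empty, no update is needed.
  Otherwise he finds $v\in(0,\infty)^B$ with $g_n(v)=c'm_ng_n(u)$ for $n\in B$.
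  By Lemma~\ref{lem:shares}(b), $c'\sum u_nm_n\ge\sum u_n\ge\sum u_nm_n$,
  and so $c'\ge1$.
  For $n\in B$ he sets $a_{nk}:=v_n/(v_n+v_k)$ if $k\in B$,
  and $a_{nk}:=1$, $a_{kn}:=0$ if $k\in A\sm B$.
  This replaces $z_n$ by $g_n(v)\ge m_nz_n$.
  The experts in $A\sm B$ are eliminated, so (\ref{eq:shares}) is preserved.

  For the lower bound, $2^D$ experts play a knockout tournament under the log loss.
  In each match two of them predict $0$ and $1$,
  and Reality chooses an outcome to which Learner gave probability at most $1/2$.
  The regret to the champion grows by at least $\ln2$ in each of his $D$ matches.
\end{proof}

\section{Local weights and the proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first prove Proposition~\ref{prop:weights}(a)
and then the part ``only if'' of Theorem~\ref{thm:main}.

\subsection*{The algorithm}

Assume for now that $V$ is finite
and that the vector of initial capitals is in $\KKK^\circ$.

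\begin{protocol}{Local weighting algorithm}
FOR $t=1,2,\dots$:\\
\ind Read the clique $A$.\\
\ind Announce $u_n:=w_nZ_{V\sm\Gamma(n)}(w)$, $n\in A$.\\
\ind Read the multipliers and update $w$.\\
END FOR
\end{protocol}

\noindent
For a complete graph $u_n=w_n$, as in \cite{cv}.
In general, let $w'$ be the vector of capitals after a step.
By (\ref{eq:clique}),
\[
  Z_V(w')=Z_V(w)-\sum_{n\in A}u_n(m_n-1)\ge Z_V(w)>0.
\]
By the next lemma the vector of capitals stays in $\KKK^\circ$, and so Learner wins.

\begin{lemma}\label{lem:stay}
  Let $V$ be finite and $w\in\KKK^\circ$.
  Suppose that $w'\in[0,\infty)^V$ differs from $w$ only on a clique
  and that $Z_V(w')>0$.
  Then $w'\in\KKK^\circ$.
\end{lemma}
\begin{proof}
  On the segment from $w$ to $w'$ the function $Z_V$ is affine, and hence positive.
  If the segment leaves $\KKK^\circ$, its first point outside $\KKK^\circ$ lies in $\KKK$.
  At that point $Z_U\ge Z_V>0$ for all $U$, by Lemma~\ref{lem:Z}(a).
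  So the point lies in $\KKK^\circ$, a contradiction.
\end{proof}

\subsection*{The boundary and infinite graphs}

Let $V$ be finite or countable, let $w\in\KKK$,
and let $A$ be Opponent's clique.
It suffices to find weights that keep the vector of capitals in $\KKK$.

Take finite sets $A\subseteq V_1\subseteq V_2\subseteq\cdots$ with union $V$,
and numbers $\theta_i\in(0,1)$ tending to $1$.
By Lemma~\ref{lem:Z}(b) we may define
\[
  u_n^{(i)}
  :=
  \theta_iw_n\frac{Z_{V_i\sm\Gamma(n)}(\theta_iw)}{Z_{V_i\sm A}(\theta_iw)},
  \qquad n\in A.
\]
We have $u_n^{(i)}\ge\theta_iw_n$ by Lemma~\ref{lem:Z}(a),
and $\sum_nu_n^{(i)}<1$ by (\ref{eq:clique}).
Pass to a subsequence along which $u^{(i)}$ converges,
and let Learner announce the limit $u$.
It satisfies $u_n\ge w_n>0$ and $\sum_nu_n\le1$.

Let $m$ be Opponent's reply and $0<\theta<1$.
For large $i$ we have $\sum_nu_n^{(i)}\theta m_n<1$.
By (\ref{eq:clique}), this says that $Z_{V_i}$ is positive
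at the point obtained from $\theta_iw$
by multiplying its $n$th coordinate by $\theta m_n$ for each $n\in A$.
By Lemma~\ref{lem:stay}, all $Z_U$ with $U\subseteq V_i$ are positive there.
Letting $i\to\infty$ and then $\theta\to1$,
we get $Z_U(w')\ge0$ for every finite $U$.
This proves Proposition~\ref{prop:weights}(a).

\subsection*{Proof of the lower bound}

Put $w_n:=\exp(R_t^n-r_n)$,
and suppose that at the start $Z_U(w)<0$ for some finite $U$.
Learner's opponents will shrink $U$,
keeping $Z_U(w)$ negative and all capitals in $U$ positive.

Suppose that $U$ contains adjacent vertices $n$ and $k$.
These two experts wake up and choose the log loss with $\eta=1$.
Expert $n$ predicts $1$ and Expert $k$ predicts $0$.
If Learner's prediction $\pi$ is $0$ or $1$,
Reality makes the regret to one of them infinite.
So let $0<\pi<1$.
The outcome $1$ eliminates $k$ and divides $w_n$ by $\pi$.
The outcome $0$ eliminates $n$ and divides $w_k$ by $1-\pi$.
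With the eliminated expert removed from $U$,
the two possible new values of $Z_U$ are
\[
  Z_{U\sm\{n,k\}}-\frac{w_n}{\pi}Z_{U\sm\Gamma(n)}
  \quad\text{and}\quad
  Z_{U\sm\{n,k\}}-\frac{w_k}{1-\pi}Z_{U\sm\Gamma(k)}.
\]
By (\ref{eq:clique}), their average with the weights $\pi$ and $1-\pi$
is the old value of $Z_U$.
Hence one of them is negative, and Reality chooses the corresponding outcome.

After finitely many steps $U$ is independent,
and then $\prod_{n\in U}(1-w_n)=Z_U<0$.
So some $w_n$ exceeds $1$, which means that $R_t^n>r_n$.
The proof of Theorem~\ref{thm:main} is complete.

\section{A polynomial-time algorithm and the proof of Theorem~\ref{thm:fast}}
\label{sec:fast}

It remains to prove Proposition~\ref{prop:weights}(b).
Small initial capitals do not by themselves make the local weights easy to compute,
because the play can drive $w$ towards the boundary of $\KKK$.
Learner will therefore also prevent large connected sets of experts
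from becoming rich together.
The idea of controlling connected sets of logarithmic size
comes from algorithms for the local lemma \cite{beck,cgh}.

Put $d:=D+1$, so that $2\le d\le N$, and put
\[
  \varepsilon:=d^{-150},\qquad
  s:=\lceil\ln N/\ln d\rceil,\qquad
  P:=d^{6s}.
\]
Then $N\le d^s\le N^2$.
For $w\in\KKK^\circ$ define $\rho(U):=Z_{V\sm U}(w)/Z_V(w)$.
By Lemma~\ref{lem:Z}(a) and (c),
the function $\rho$ is non-decreasing, $\rho(\emptyset)=1$, and
\begin{equation}\label{eq:submult}
  \rho(U\cup U')\le\rho(U)\rho(U').
\end{equation}

A \emph{short walk} is a sequence $n_1,\ldots,n_s$ with $n_{i+1}\in\Gamma(n_i)$.
Let $\FFF$ consist of all pairs $(X,I)$
in which $X$ is the set of vertices of a short walk
and $I$ is an independent subset of $X$, possibly empty.
Then $|\FFF|\le Nd^{s-1}2^s\le d^{3s}$.
Define
\[
  \Phi(w):=\sum_{(X,I)\in\FFF}\varepsilon^{-|I|}w_I\,\rho(\Gamma(X)),
  \qquad
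  B_t:=d^{5s}+1-\frac1{t+1}\le P.
\]
Learner will ensure that after step $t$
\begin{equation}\label{eq:invariant}
  w\in\KKK^\circ\quad\text{and}\quad\Phi(w)\le B_t.
\end{equation}
The first condition implies that he wins.

At the start all capitals equal $\varepsilon\le1/(\e d)$.
Lemma~\ref{lem:Z}(d) with $x_n=1/d$ gives $w\in\KKK^\circ$ and
$\rho(\Gamma(X))\le(1-1/d)^{-sd}\le4^s\le d^{2s}$.
So (\ref{eq:invariant}) holds for $t=0$.

\subsection*{Derivation of the weights}

Let $w$ be the vector of capitals before step $t$,
let $A$ be Opponent's clique,
and put $\delta:=B_t-B_{t-1}=1/(t(t+1))$.
For $m\in[0,\infty)^A$ write $w'$ for the updated vector, and set
\[
  \Psi(m):=\frac1{Z_V(w)}
  \Bigl(
    B_tZ_V(w')-\sum_{(X,I)\in\FFF}\varepsilon^{-|I|}w'_IZ_{V\sm\Gamma(X)}(w')
  \Bigr).
\]
Every monomial in $w'$ that occurs here corresponds to an independent set.
So $\Psi$ is affine:
\[
  \Psi(m)=B_t-\Phi(w)-\sum_{n\in A}b_n(m_n-1),
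\]
where
\begin{multline}\label{eq:b}
  b_n:=B_tw_n\rho(\Gamma(n))
  +\sum_{(X,I):\,n\in I}\varepsilon^{-|I|}w_I\rho(\Gamma(X))\\
  -\sum_{(X,I):\,n\notin\Gamma(X)}\varepsilon^{-|I|}w_Iw_n\rho(\Gamma(X\cup\{n\})).
\end{multline}
By (\ref{eq:submult}) the last sum is at most $\Phi(w)w_n\rho(\Gamma(n))$,
and so $b_n\ge0$.
Learner announces any weights satisfying
\begin{equation}\label{eq:u}
  b_n<u_n<b_n+\delta/d,\qquad n\in A.
\end{equation}

\begin{lemma}
  Weights satisfying (\ref{eq:u}) preserve (\ref{eq:invariant}).
\end{lemma}
\begin{proof}
  Since $|A|\le d$, Opponent's move satisfies
  \[
    \sum b_nm_n\le\sum u_nm_n\le\sum u_n<\sum b_n+\delta.
  \]
  As $\Psi(1,\ldots,1)=B_t-\Phi(w)\ge\delta$, we get $\Psi(m)>0$.
  Thus $\Psi$ is positive on the whole segment from $(1,\ldots,1)$ to $m$.
  Suppose that the corresponding segment from $w$ to $w'$ leaves $\KKK^\circ$.
  At its first point outside $\KKK^\circ$ all $Z_U$ are non-negative,
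  and $Z_V=0$ by Lemma~\ref{lem:Z}(a).
  Then $\Psi\le0$ there, which is impossible.
  So $w'\in\KKK^\circ$, and now $\Psi(m)>0$ means that $\Phi(w')<B_t$.
\end{proof}

\subsection*{Computation of the weights}

To satisfy (\ref{eq:u}) it is enough to find $b_n$ to within $\delta/(3d)$
and add $\delta/(2d)$.
The coefficients of the values of $\rho$ in (\ref{eq:b})
have absolute sum at most $B_t+\Phi(w)\le2P$.
So it is enough to find these values to within $\delta/(12dP)$,
which leaves room for rounding errors in the coefficients.
Each of them has the form $\rho(\Gamma(Y))$,
where $|Y|\le s+1$ and $Y$ induces at most two connected components.

Fix such a set $Y$.
Let $j$ be the least integer with $j\ge s+1$ and $2d^{-j}\le\delta/(12dP)$,
and put $H:=d^{36j}$.
Notice that $d^j=(Nt)^{O(1)}$.

\begin{lemma}\label{lem:large}
  Let $Y'$ have at most $2j$ vertices and induce at most two components.
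  Then $\rho(U)\le H$ for all $U\subseteq\Gamma(Y')$,
  and $w_I\le\varepsilon^{|I|}H$ for all independent $I\subseteq Y'$.
\end{lemma}
\begin{proof}
  Walking round a spanning tree of each component,
  we cover $Y'$ by at most $4j/s+2\le6j/s$ short walks.
  Every term of $\Phi(w)$ is at most $P$.
  Hence $\rho(\Gamma(X))\le P$ and $w_J\le\varepsilon^{|J|}P$
  for all $(X,J)\in\FFF$.
  The first claim follows from (\ref{eq:submult}) and the equality $P^{6j/s}=H$.
  For the second, distribute the elements of $I$ among the walks.
\end{proof}

We estimate $\rho(\Gamma(Y))$ by a linear program
that retains only some of the identities (\ref{eq:vertex}).
This follows the plan of Moitra's counting algorithm \cite{moitra},
and the expansion in Lemma~\ref{lem:LP}
is related to the Christoffel--Darboux identities of \cite{bencs}.

Build a binary tree whose nodes are labelled by pairs $(U,U')$ of subsets of $V$
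and some of whose edges are \emph{marked} by vertices of $G$.
The root is $(\Gamma(Y),\emptyset)$.
A node is an \emph{open leaf} if there are $j$ marked edges on the path to it.
Otherwise it is a \emph{closed leaf} if $U=U'$.
At any other node, take the first vertex $v$, in some fixed order,
that belongs to exactly one of $U$ and $U'$.
Let $S$ be the one of these two sets that does not contain $v$.
The first child is obtained by replacing $S$ with $S\cup\{v\}$.
The second is obtained by replacing $S$ with $S\cup\Gamma(v)$,
and the edge leading to it is marked by $v$.

Every path from the root has the following properties.
\begin{enumerate}
\item[(i)]
  Let $Y'$ consist of $Y$ and the marks on the path.
  All sets on the path are contained in $\Gamma(Y')$.
  Each mark is equal or adjacent to an element of $Y$ or to an earlier mark.
  So $Y'$ satisfies the conditions of Lemma~\ref{lem:large}.
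\item[(ii)]
  The marks used to enlarge $U$ are distinct and form an independent set,
  since each of them lies outside $\Gamma(v)$ for every earlier such mark $v$.
  The same is true for $U'$.
\item[(iii)]
  Each edge adds a vertex to $U\cap U'\subseteq\Gamma(Y')$.
  So the path has at most $2jd$ edges.
\end{enumerate}
A node is determined by its depth and the positions of the marked edges above it.
Since $\sum_{i\le j}\binom{2jd}{i}\le(2\e d)^j\le d^{4j}$,
the tree has at most $d^{4j}$ open leaves
and at most $M:=(2jd+1)d^{4j}$ nodes.

The linear program has a variable $y(U)$ for each set occurring in the tree.
The constraints are $y(\emptyset)=1$, $0\le y(U)\le H$,
and, for each internal node,
\begin{equation}\label{eq:LP}
  y(S)=y(S\cup\{v\})-w_v\,y(S\cup\Gamma(v)).
\end{equation}
By (\ref{eq:vertex}), property (i), and Lemma~\ref{lem:large},
the function $y=\rho$ is a solution.

\begin{lemma}\label{lem:LP}
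  Every solution satisfies $|y(\Gamma(Y))-\rho(\Gamma(Y))|\le d^{-j}$.
\end{lemma}
\begin{proof}
  Attach to each node the number $\Delta:=y(U)\rho(U')-y(U')\rho(U)$.
  At the root it is the error that we want to bound.
  It vanishes at the closed leaves, and $|\Delta|\le H^2$ everywhere.
  Both $y$ and $\rho$ satisfy (\ref{eq:LP}), and so at an internal node
  \[
    \Delta(\text{node})=\Delta(\text{first child})-w_v\,\Delta(\text{second child}).
  \]
  Consequently the error is at most $H^2$ times the sum, over the open leaves,
  of the product of $w_v$ over the marks on the path to the leaf.
  By (i), (ii), and Lemma~\ref{lem:large},
  each product is at most $\varepsilon^jH^2$.
  So the error is at most
  $d^{4j}\varepsilon^jH^4=(\varepsilon d^{148})^j\le d^{-j}$.
\end{proof}

Exact arithmetic is not needed.
Suppose that the equations (\ref{eq:LP}) hold only to within $\xi:=d^{-j}/(MH)$.
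Since $w_v\le1$, each internal node then adds at most $\xi H$ to the error,
and the total error is at most $2d^{-j}$, as required.
We may therefore round the capitals to within $\xi/(2H)$
and impose the rounded equations to within $\xi/2$.
The function $\rho$ is still a solution.
The resulting program has $(Nt)^{O(1)}$ variables and constraints,
with coefficients of $O(\ln(Nt))$ bits,
and so it is solved in polynomial time.
There are polynomially many sets $Y$ to consider.
Since $\varepsilon^{-s}=N^{O(1)}$,
the coefficients in (\ref{eq:b}) also require only $O(\ln(Nt))$ bits of each capital.
This proves Proposition~\ref{prop:weights}(b) and Theorem~\ref{thm:fast}.

\subsection*{Discussion of the algorithms}

In the algorithms of \cite{fssw,cv}
the weight of an awake expert is just his capital.
The local weighting algorithm multiplies it by $Z_{V\sm\Gamma(n)}$,
and this favours an expert whose sleeping neighbours are rich.
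Learner will have to defer to those neighbours when they wake up,
and the expert may then gain at Learner's expense.
So Learner leaves him room by limiting his gains now.
Theorem~\ref{thm:main} shows that this correction is exactly the right one.

Two questions are not settled here.
We do not know whether a regret of $(1+o(1))\ln D$
can be attained in polynomial time on every graph.
Nor have we found the exact set of achievable bounds
when the experts are confined to one loss function other than the log loss.

\end{document}
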